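# Averaging in Long Adaptive Filters with Moving Average Signals: Asymptotic Optimality Uniformly in the Number of Taps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two averaged adaptive filters are analyzed when the number of taps $r$ and the memory of the signals may grow with the sample size $n$. One filter averages the iterates; the other also averages the observations. The signals are finite moving averages of independent sources, each Gaussian or bounded, and $N$ source variables enter each observation. For a well conditioned normalized input and a small, slowly decreasing gain scaled by $N$, the excess mean square error equals its classical optimal value up to $o(N/n)$ as $n/N\to\infty$, uniformly in $r$ and $N$. For system identification in white Gaussian noise with $N=O(r)$, both filters are therefore asymptotically minimax over a ball as soon as $n/r\to\infty$. No estimator is uniformly consistent without this condition. General bounds for dependent data, applied to a tapped delay line, require $n$ of order $r^2$. For iterate averaging with a waiting period and a gain tuned to the horizon, an upper bound is obtained for arbitrary eigenvalue spread.

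**Keywords.** adaptive filtering, averaging, tapped delay line, asymptotic optimality.

**Mathematics subject classification.** 93E11, 62L20, 60G35.

## 1 Introduction

This paper asks how many samples an adaptive filter with averaging needs before it performs optimally. We have in mind the long filters used in echo cancellation, equalization and linear prediction.

Let $\{(\varphi_n,y_n)\}$ be stationary, with $\varphi_n\in\mathbb R^r$ and $y_n\in\mathbb R$. Put $R=E\varphi_n\varphi_n'$ and $q=E\varphi_ny_n$, and let $\theta$ solve $R\theta=q$. The mean square error of a weight vector $\vartheta$ exceeds the minimum by $|\vartheta-\theta|_R^2$, where $|v|_R^2=v'Rv$. Define

$$\xi_n=\varphi_n(y_n-\varphi_n'\theta),\qquad \Sigma_0=\sum_jE\xi_0\xi_j'.$$

The least mean squares (LMS) algorithm is

$$\theta_{n+1}=\theta_n+a_n\varphi_ne_n,\qquad e_n=y_n-\varphi_n'\theta_n. \tag{1.1}$$

Yin [1] considered two ways of combining (1.1) with averaging. For fixed $r$ and moving average signals of fixed order, he obtained the asymptotic covariance $R^{-1}\Sigma_0R^{-1}$ for the average $\bar\theta_n$. This is the covariance of least squares, and it corresponds to an excess error $\operatorname{tr}(R^{-1}\Sigma_0)/n$. As in [1], we call this value optimal.

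The closing section of [1] stresses that the algorithms should keep working at very high sampling rates. Consider a tapped delay line,

$$\varphi_n=(x_n,x_{n-1},\dots,x_{n-r+1})'. \tag{1.2}$$

If the span of the filter and the duration of the experiment are fixed, faster sampling increases $n$, $r$ and the order of dependence in the same proportion. A limit theorem for fixed $r$ gives no information here. What is needed is an estimate that depends only on $n/r$.

We prove such an estimate. Suppose that the signals are finite moving averages of independent sources, each Gaussian or bounded by $\beta$, and that $N$ source variables enter one observation. Suppose also that, after the normalization in Section 4.1, the nonzero eigenvalues of $R$ are at least $\lambda$. Use the gain $a_n=(c/N)(N/n)^{2/3}$ from time $N$ on, with $c$ below a threshold depending only on $\beta$. Then both algorithms satisfy

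$$\Big|E|\bar\theta_n-\theta|_R^2-\frac{\operatorname{tr}(R^\dagger\Sigma_0)}n\Big|\le KJ\Big(\frac Nn\Big)^{7/6},\qquad n\ge N. \tag{1.3}$$

Here $R^\dagger$ is the pseudo-inverse, $J$ is the initial mean square error, and $K$ depends only on $\beta,\lambda,c$. For (1.2), with a fixed number of sources and input memory $O(r)$, $N$ is of order $r$. The residual $y_n-\varphi_n'\theta$ may be colored and may depend on the input.

Section 2 reviews earlier work and explains the method. Section 3 defines the algorithms, and Section 4 proves (1.3) and its minimax consequence. Ill conditioned inputs and infinite impulse responses are taken up in Section 5.

## 2 Asymptotic optimality and the length of the filter

Averaging of the iterates is due to Ruppert [2] and Polyak; see [3]. Averaging of both iterates and observations is due to Bather [4]; see also [5]. Correlated noise was treated in [1] and [6]. In these works the problem is held fixed as $n\to\infty$.

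For independent observations, nonasymptotic results show that averaged LMS reaches an error of order $r/n$ once $n$ is of order $r$, if $R$ is well conditioned [7], [8]. For Markovian observations, Mou, Pananjady, Wainwright and Bartlett [9] obtained instance-optimal bounds when $n$ exceeds the product of the dimension and the mixing time. A delay line takes $r$ steps to forget its contents, so this condition becomes $n\gtrsim r^2$. Bresler et al. [10] showed that the mixing time cannot be removed for general Markovian regressors. An improvement must therefore use the shift structure of (1.2).

That structure has been exploited for batch least squares, with logarithmic losses [11], [12]. For streaming estimation of vector autoregressions, [13] nearly removes the mixing time from the leading term by storing the data and replaying them backwards. Long LMS filters without averaging have been studied through Butterweck's wave model [14] and the asymptotic analysis of Rupp [15]. We know of no earlier proof that an averaged LMS filter on a delay line attains the optimal constant throughout the range $r=o(n)$.

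The difficulty is that $\theta_n$ depends on nearly every sample still in the line. During $r$ steps the algorithm applies a random Toeplitz matrix to a vector built from the entries of that same matrix. The norm of such a matrix exceeds its effect on a fixed vector by a factor of order $\sqrt{\log r}$ (cf. [16]). Estimates by operator norms are thus not uniform in $r$.

We show that this factor is absent when the vector is not too sensitive to the individual samples. The sensitivity of $\theta_n$ to one sample obeys another LMS recursion. The energy inequality behind the $H^\infty$ optimality of LMS [17] controls that recursion without any need for second order sensitivities, and so the estimates close.

## 3 The two algorithms

Let $\theta_1$ be nonrandom, let $e_n$ be as in (1.1), and put $\bar\theta_n=n^{-1}\sum_{l\le n}\theta_l$.

### 3.1 Algorithm I: averaged iterates

The iterates are generated by

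$$\theta_{n+1}=\theta_n+a_n\varphi_ne_n, \tag{3.1}$$

and the estimate is $\bar\theta_n$.

### 3.2 Algorithm II: averaged iterates and observations

The iterates are generated by

$$\theta_{n+1}=\bar\theta_n+a_ng_n,\qquad g_n=\sum_{l=1}^n\varphi_le_l, \tag{3.2}$$

and the estimate is again $\bar\theta_n$. Both algorithms use $O(r)$ storage and $O(r)$ operations per sample.

### 3.3 The gain

With the integer $N$ specified in Section 4.1, take

$$a_n=0\quad(n<N),\qquad a_n=\frac cN\Big(\frac Nn\Big)^\gamma\quad(n\ge N),\qquad \tfrac12<\gamma<1. \tag{3.3}$$

This is the gain of [1], multiplied by a constant and switched on at time $N$. Much of the analysis needs only the following property.

**(G)** $a_n=0$ for $n<N$. For $n\ge N$, $a_n$ is nonincreasing, $na_n$ is nondecreasing, and $0<a_n\le c(Nn)^{-1/2}$.

Under (G), both algorithms have $\theta_1=\dots=\theta_N$ and

$$\theta_{N+1}=\theta_1+\sum_{l=1}^N\alpha_l\varphi_le_l,\qquad \theta_{n+1}=\theta_n+a_n\varphi_ne_n+f_n\quad(n>N). \tag{3.4}$$

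For Algorithm I, $\alpha_l=a_l$ and $f_n=0$, and we put $\varepsilon_n=0$. For Algorithm II, $\alpha_l=a_{\max(l,N)}$, and subtracting consecutive instances of (3.2) gives

$$f_n=\varepsilon_n(\theta_n-\bar\theta_{n-1})=\varepsilon_na_{n-1}g_{n-1},\qquad \varepsilon_n=\frac1n+\frac{a_n}{a_{n-1}}-1\in\Big[0,\frac1n\Big]. \tag{3.5}$$

In both cases we set $f_n=0$ for $n\le N$.

## 4 Stability and rates of convergence

After the assumptions and three lemmas, Section 4.3 decouples the weights from the current signals. Section 4.4 estimates the accumulated noise. Stability and optimality follow in Sections 4.5 and 4.6.

### 4.1 Assumptions

**(A1)** There are independent sources $\{w^i_n\}_{n\in\mathbb Z}$, $1\le i\le p$. Each is an i.i.d. sequence with mean 0 and variance 1, and is either Gaussian or bounded by $\beta\ge1$. The vector $W_n$ lists the variables $w^i_{n-j}$, $0\le j<m_i$, and has dimension $N=m_1+\dots+m_p$. For a nonrandom matrix $B$ and vector $b$,

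$$\varphi_n=BW_n,\qquad y_n=b'W_n.$$

**(A2)** $R\le I$ and $\sum_{j\in\mathbb Z}|E\varphi_0'\varphi_j|\le N$.

**(A3)** The nonzero eigenvalues of $R$ are at least $\lambda\in(0,1]$.

Remark: (A2) is a normalization, since it can be arranged by scaling $\varphi_n$. Unused lags may be added to $W_n$, so an upper bound on the memory is enough for choosing $N$.

For (1.2), let $x_n$ be a moving average of order $m$ of the sources, scaled so that $\sum_j|Ex_0x_j|\le1$. Then (A1) and (A2) hold with $N=p(r+m)$ for every target $b'W_n$. Condition (A3) holds if $\sum_jEx_0x_j\cos j\omega\ge\lambda$ for all $\omega$. This covers system identification, equalization of discrete symbols in Gaussian noise and, with one more lag, linear prediction.

We write $|\cdot|$ for Euclidean and operator norms, $\|F\|^2=E|F|^2$ and $\|F\|_R^2=E|F|_R^2$. Put

$$\Gamma=B'B,\qquad M_n=W_nW_n'-I,\qquad z_n=b-B'\theta_n,\qquad J=|z_1|^2.$$

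Then $|B|\le1$, $e_n=W_n'z_n$ and $J=E(y_1-\varphi_1'\theta_1)^2$.

In Sections 4.2–4.4 we assume (A1), (A2) and (G), with $c\le c_0$ for a sufficiently small $c_0=c_0(\beta)$. There, $K$ stands for constants that depend only on $\beta$.

### 4.2 Preliminary estimates

Label the source variables as $w_s$, where $s=(i,n)$, and call $n$ the date of $s$. A *polynomial* means a polynomial in finitely many $w_s$. In particular, $\theta_n$ and $e_n$ are polynomials.

For a bounded source, let $\tilde w_s$ be an independent copy of $w_s$. For a Gaussian source, let $\tilde w_s=w_s$. In either case $|\tilde w_s-w_s|\le2\beta$. Given a polynomial $F$, obtain $F^s$ by replacing $w_s$ with $\tilde w_s$, and define

$$D_sF=\frac{F-F^s}{w_s-\tilde w_s},\qquad \|F\|_S^2=\|F\|^2+\sum_{s\in S}\|D_sF\|^2.$$

The quotient is read as $\partial F/\partial w_s$ when $\tilde w_s=w_s$. We have

$$D_s(FG)=F^sD_sG+(D_sF)G,\qquad \|F-EF\|^2\le K\sum_s\|D_sF\|^2. \tag{4.1}$$

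The second relation follows from the Efron–Stein and Gaussian Poincaré inequalities [18].

The first lemma uses the splitting of $w_s$ into creation and annihilation operators, familiar from Malliavin calculus [19]. Its two variance parameters are those of the noncommutative Khintchine inequality.

**Lemma 4.1.** *Let $X=\sum_{s\in S}w_sQ_s$, where $S$ is finite and the matrices $Q_s$ are nonrandom. If $|EX'X|\le V$ and $|EXX'|\le V$, then $\|XF\|^2\le KV\|F\|_S^2$ for every vector-valued polynomial $F$.*

Proof: For Gaussian $w_s$, put $\partial_s=\partial/\partial w_s$ and $\delta_s=w_s-\partial_s$. For bounded $w_s$, put $\partial_sF=E_s(w_sF)$ and $\delta_sF=w_sE_sF$, where $E_s$ integrates out $w_s$.

In both cases $\delta_s$ is the adjoint of $\partial_s$, operators with different indices commute, and

$$\|\delta_sF\|^2\le\|F\|^2+\|\partial_sF\|^2,\qquad \|\partial_sF\|+\|(w_s-\delta_s)F\|\le K\|D_sF\|.$$

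In the bounded case, the last inequality follows from $\|F-E_sF\|\le2\beta\|D_sF\|$.

For $s\ne j$, the inner product of $Q_s\delta_sF$ and $Q_j\delta_jF$ equals that of $Q_s\partial_jF$ and $Q_j\partial_sF$. Since $\sum_sQ_s'Q_s=EX'X$,

$$\Big\|\sum_sQ_s\delta_sF\Big\|^2\le\sum_s\|Q_sF\|^2+\sum_{s,j}\|Q_s\partial_jF\|^2\le KV\|F\|_S^2.$$

Since $\sum_sQ_sQ_s'=EXX'$, we also have

$$\Big|\sum_sQ_s(w_s-\delta_s)F\Big|^2\le V\sum_s|(w_s-\delta_s)F|^2.$$

Adding the two parts proves the lemma. □

Write $W_n=\sum_sw_s\chi_{s,n}$, so that $D_sW_n=\chi_{s,n}$. The shift structure enters through two facts.

- For fixed $n$, the nonzero $\chi_{s,n}$ are the $N$ coordinate vectors.
- For fixed $s$, the nonzero $\chi_{s,n}$ are distinct coordinate vectors.

**Lemma 4.2.** *Let $T$ be a set of at most $2N$ times, and let $n$ be any time. Let $F_l$ be scalar polynomials and $h_l\in[-1,1]$ be constants. Let $v$ be an $\mathbb R^N$-valued polynomial involving no variable of $W_n$ or of $W_l$, $l\in T$. All sums over $l$ are over $T$.*

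*(a) If $S$ consists of the indices occurring in $W_l$, $l\in T$, then*

$$\Big\|\sum_lW_lF_l\Big\|^2\le KN\sum_l\|F_l\|_S^2.$$

*In particular, $\|\sum_lh_lM_lv\|\le KN\|v\|$.*

*(b) Put $Y_s=\sum_lh_l(B\chi_{s,l}F_l+\varphi_l^s\chi_{s,l}'v)$. If $S$ consists of the indices occurring in $W_n$, then*

$$\sum_s\big(\|Y_s\|^2+\|Y_s'\varphi_n^s\|^2\big)\le KN\sum_l\|F_l\|_S^2+KN^2\|v\|^2.$$

*(c) If $U=\sum_lh_l\varphi_lW_l'v$, then $\|U\|+\|\varphi_n'U\|\le KN\|v\|$.*

Proof: (a) The matrix $X$ with columns $W_l$ has $EX'X=NI$ and $EXX'\le2NI$. Apply Lemma 4.1. For the last assertion, note that $\|W_l'v\|_S^2=2\|v\|^2$.

(b) We have $\varphi_l^s=\varphi_l+(\tilde w_s-w_s)B\chi_{s,l}$. Hence it suffices to prove the bound with $\varphi_n$ in place of $\varphi_n^s$. Put $v_{s,l}=h_l\chi_{s,l}'v$, so that $\sum_sv_{s,l}^2\le|v|^2$. Then $Y_s=Y_s^1+Y_s^2+(\tilde w_s-w_s)Y_s^3$, where

$$Y_s^1=B\sum_lh_lF_l\chi_{s,l},\qquad Y_s^2=\sum_lv_{s,l}\varphi_l,\qquad Y_s^3=B\sum_lv_{s,l}\chi_{s,l}.$$

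The two facts above give $\sum_s|Y_s^1|^2\le N\sum_lF_l^2$. Let $X$ have entries $X_{s,l}=W_n'\Gamma\chi_{s,l}$. For nonrandom vectors $f$ and $g$, the same facts give

$$E|Xf|^2=\sum_s\Big|\Gamma\sum_lf_l\chi_{s,l}\Big|^2\le N|f|^2,\qquad E|X'g|^2=\sum_l\Big|\Gamma\sum_sg_s\chi_{s,l}\Big|^2\le N|g|^2.$$

Lemma 4.1 now yields $\sum_s\|\varphi_n'Y_s^1\|^2\le KN\sum_l\|F_l\|_S^2$.

For the other two terms, condition on $v$ and treat it as nonrandom. Then

$$\sum_s\|\varphi_n'Y_s^3\|^2\le\sum_s|Y_s^3|^2\le2N|v|^2,\qquad \sum_s\|Y_s^2\|^2\le N\sum_{s,l}v_{s,l}^2\le2N^2|v|^2.$$

The variable $\varphi_n'Y_s^2$ is a quadratic form in the source variables. The squares of its coefficients sum to

$$\sum_j\Big|\Gamma\sum_lv_{s,l}\chi_{j,l}\Big|^2\le N\sum_lv_{s,l}^2,$$

and its variance is at most $K$ times this number. Its mean is $\sum_lv_{s,l}E\varphi_n'\varphi_l$. By Minkowski's inequality and (A2), the squares of these means sum over $s$ to at most $N^2|v|^2$. This proves (b).

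(c) Again take $v$ nonrandom. The bound on $\|U\|$ follows from (a). With $F_l=W_l'v$ we have $D_sU=Y_s$ and

$$D_s(\varphi_n'U)=Y_s'\varphi_n^s+\chi_{s,n}'B'U.$$

By (4.1) and (b), the variance of $\varphi_n'U$ is at most $KN^2|v|^2$. Its mean is $\sum_s(Ew_s^3)\chi_{s,n}'B'Y_s^3$. This sum has at most $N$ nonzero terms, so the Cauchy–Schwarz inequality bounds it by $KN|v|$. □

The next lemma is the energy inequality of [17], with a perturbation added.

**Lemma 4.3.** *Let $T$ be an interval of at most $2N$ times, starting at $n_*$. Suppose that, for $n\in T$,*

$$d_{n+1}=d_n+a_n\psi_n(\nu_n-\psi_n'd_n)+\zeta_n,\qquad a_n|\psi_n|^2\le1,\qquad |\zeta_n|\le\frac2N\max_{n_*\le l\le n}|d_l|+\pi_n,$$

*where $\pi_n\ge0$. Then*

$$\sum_{n\in T}a_n(\nu_n-\psi_n'd_n)^2\le K\Big(|d_{n_*}|^2+\sum_{n\in T}a_n\nu_n^2+\Big(\sum_{n\in T}\pi_n\Big)^2\Big).$$

Proof: Expanding the square gives

$$|d_{n+1}-\zeta_n|^2+a_n(\psi_n'd_n)^2\le|d_n|^2+a_n\nu_n^2.$$

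With sums restricted to $T$, put

$$\mathcal E_n^2=|d_n|^2+\sum_{l<n}a_l(\psi_l'd_l)^2+\sum_{l\ge n}a_l\nu_l^2.$$

Then $|d_n|\le\mathcal E_n$ and $\mathcal E_{n+1}\le\mathcal E_n+|\zeta_n|$. By induction, every $\mathcal E_n$, including the one after the last step, is at most $e^4(\mathcal E_{n_*}+\sum\pi_l)$. The assertion follows. □

### 4.3 Decoupling the weights from the signals

Divide time into blocks $T_k=\{(k-1)N+1,\dots,kN\}$. Let $S_k$ be the set of indices dated in $T_{k-1}\cup T_k$. Let $\mathcal F_k$ be generated by the $w_s$ dated at most $kN$. Define

$$n_k=\max\{1,(k-1)N+1\},\qquad z_{(k)}=z_{n_{k-2}},\qquad Z_k=\max_{1\le j\le k}\|z_{(j)}\|,\qquad c_k=Na_{kN}.$$

The vector $z_{(k)}$ is $\mathcal F_{k-3}$-measurable, and the $W_l$ with $l\ge n_{k-1}$ are independent of $\mathcal F_{k-3}$. Also $Z_k\ge\sqrt J$ and $c_k\le c$. By (G),

$$\alpha_l\le4c_k/N\quad(n_{k-2}\le l\le kN),\qquad a_l\ge c_k/N\quad(N\le l\le kN). \tag{4.2}$$

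For $n\in T_k$, put $\check e_n=e_n-W_n'z_{(k)}$. This is the part of the output error caused by recent adaptation.

With Gaussian sources, the hypothesis $a_n|\psi_n|^2\le1$ of Lemma 4.3 may fail. We dispose of this possibility first. Put $\omega_n=(|W_n|+2\beta)^2$, which bounds $|\varphi_n|^2$ and every $|\varphi_n^s|^2$. For $k\ge2$, let $\Omega_k$ be the event that $a_n\omega_n\le1$ for all $n\in T_{k-1}\cup T_k$.

**Lemma 4.4.** *For $k\ge2$,*

$$E\,1_{\Omega_k^c}\sum_{n\in T_k}\Big(\check e_n^2+\sum_{s\in S_k}(D_s\check e_n)^2\Big)\le Kc_kJ.$$

Proof: By (A1), $Ee^{\omega_n/8}\le e^{KN}$. Since $1/a_n\ge N/c$, for small $c_0$ and $n\ge N$ we get

$$E\,e^{\omega_n/16}1_{\{a_n\omega_n>1\}}\le e^{-1/(32a_n)}\le e^{-\sqrt n}. \tag{4.3}$$

Put $\Lambda_n=\max(1,a_n\omega_n)$ and $\Pi=\prod_n\Lambda_n$. If $c_0\le1/256$, (4.3) gives $E\Lambda_n^{16N}\le1+e^{-\sqrt n}$. The $\Lambda_n$ are independent within each residue class modulo $N$. Hölder's inequality over these classes gives $E\Pi^{16}\le K$.

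Consider a sequence with $d_l=0$ for $l\le N$, $d_{N+1}=\sum_{l\le N}\zeta_l$, and

$$d_{l+1}=(I-a_l\psi_l\psi_l')d_l+\varepsilon_l(d_l-\bar d_{l-1})+\zeta_l\qquad(l>N), \tag{4.4}$$

where $\bar d$ is the running average. If $|\psi_l|^2\le\omega_l$, then

$$|d_{l+1}|\le\Lambda_l(1+2/l)\max_{i\le l}|d_i|+|\zeta_l|.$$

Consequently

$$\max_{l\le n}|d_l|\le n^2\,\Pi\sum_{l<n}|\zeta_l|. \tag{4.5}$$

Let $\omega_n^*=\max_{1\le l\le n}\omega_l$. The sequence $\theta_l-\theta_1$ satisfies (4.4) with $\psi_l=\varphi_l$ and $\zeta_l=\alpha_l\varphi_lW_l'z_1$. Hence

$$|\theta_n-\theta_1|+|z_n|\le Kn^3\Pi\omega_n^*\sqrt J. \tag{4.6}$$

By (4.1) and (3.4),

$$\begin{aligned}D_se_n&=\chi_{s,n}'z_n-(\varphi_n^s)'D_s\theta_n,\\ D_s\theta_{n+1}&=D_s\theta_n+a_n\varphi_n^sD_se_n+a_nB\chi_{s,n}e_n+D_sf_n\qquad(n>N).\end{aligned} \tag{4.7}$$

Thus $D_s\theta_l$ satisfies (4.4) with $\psi_l=\varphi_l^s$ and $\zeta_l=\alpha_l(\varphi_l^s\chi_{s,l}'z_l+B\chi_{s,l}e_l)$. It follows that

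$$|\check e_n|+|D_s\check e_n|\le Kn^6\Pi^2(\omega_n^*)^2\sqrt J\qquad(n\in T_k,\ s\in S_k).$$

The set $S_k$ has at most $2N^2$ elements. By Hölder's inequality, the expectation in the lemma is at most $K(kN)^KJ\,P(\Omega_k^c)^{1/2}$.

Put $A=N/c_k$. Condition (G) gives $kN\le A^2$, while (4.2) and (4.3) give $P(\Omega_k^c)\le2Ne^{-A/128}$. The expectation is therefore at most $KJ/A\le Kc_kJ$. □

The following estimate is the main step.

**Proposition 4.5.** *For both algorithms and all $k\ge1$,*

$$\sum_{n\in T_k}\|\check e_n\|_{S_k}^2\le KNc_kZ_k^2. \tag{4.8}$$

*Moreover,*

$$\max_{n_{k-2}\le n\le kN}\|z_n-z_{(k)}\|+\sum_{l=n_{k-2}}^{kN}\big(\alpha_l\|e_l\|+\|f_l\|\big)\le Kc_kZ_k. \tag{4.9}$$

Proof: Define the finite number

$$H_k^2=\max_{1\le j\le k}\frac1N\sum_{n\in T_j}\|e_n\|_{S_j}^2.$$

We prove the estimates with $H_k+Z_k$ in place of $Z_k$, and then show that $H_k\le3Z_k$.

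*Step 1: increments.* By Lemma 4.2(a), $\|\sum_{l\in T_j}h_l\varphi_le_l\|\le KNH_k$ whenever $j\le k$ and $|h_l|\le1$. Thus $\|g_n\|\le KnH_k$ for $N\le n\le kN$, and (3.5) gives $\|f_n\|\le Ka_nH_k$. From (3.4) and (4.2),

$$\max_{n_{k-2}\le n\le kN}\|\theta_n-\theta_{n_{k-2}}\|+\sum_{l=n_{k-2}}^{kN}\big(\alpha_l\|e_l\|+\|f_l\|\big)\le Kc_kH_k. \tag{4.10}$$

Since $\check e_n=0$ on $T_1$, assume $k\ge2$ in the next two steps, and write $v=z_{(k)}$.

*Step 2: the output error.* For $n\in T_k$, put

$$U_n=\sum_{n_k\le l<n}a_l\varphi_lW_l'v,\qquad d_n=\theta_n-\theta_{n_{k-2}}-U_n,\qquad \nu_n=-\varphi_n'U_n.$$

Then

$$\check e_n=\nu_n-\varphi_n'd_n,\qquad d_{n+1}=d_n+a_n\varphi_n\check e_n+f_n.$$

Lemma 4.2(c) gives $\|\nu_n\|\le Kc_kZ_k$. Apply Lemma 4.3 on $\Omega_k$ with $\pi_n=|f_n|$, and use (4.10). The result is

$$E\,1_{\Omega_k}\sum_{n\in T_k}a_n\check e_n^2\le Kc_k^2(H_k^2+Z_k^2). \tag{4.11}$$

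*Step 3: the sensitivities.* Let $s\in S_k$. Then $D_sv=0$, and $D_s\theta_l=0$ for $l\le\max(N,n_{k-1})$. Let $T=\{n\in T_{k-1}\cup T_k:n>N\}$. For $n\in T$, put

$$Y_{s,n}=\sum_{n_{k-1}\le l<n}\alpha_l\big(B\chi_{s,l}e_l+\varphi_l^s\chi_{s,l}'v\big),$$

$$d_{s,n}=D_s\theta_n-Y_{s,n},\qquad \nu_{s,n}=\chi_{s,n}'(z_n-v)-Y_{s,n}'\varphi_n^s.$$

At the first point of $T$ we have $d_{s,n}=0$. For $k\ge3$ both terms of $d_{s,n}$ vanish there. For $k=2$ they agree, by the formula for $\theta_{N+1}$ in (3.4). By (4.7),

$$\begin{aligned}D_s(e_n-W_n'v)&=\nu_{s,n}-(\varphi_n^s)'d_{s,n},\\ d_{s,n+1}&=d_{s,n}+a_n\varphi_n^s\big(\nu_{s,n}-(\varphi_n^s)'d_{s,n}\big)+D_sf_n.\end{aligned}$$

This is again a recursion of the form in Lemma 4.3. The first expression for $f_n$ in (3.5) shows that $\zeta_n=D_sf_n$ meets the hypothesis of that lemma with

$$\pi_{s,n}=\frac1N|Y_{s,n}|+\frac1{N^2}\sum_{l\in T}|Y_{s,l}|.$$

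For this choice, $(\sum_{n\in T}\pi_{s,n})^2\le KN^{-1}\sum_{n\in T}|Y_{s,n}|^2$.

We next apply Lemma 4.2(b) with $F_l=e_l$. Let $l<n$ and $l\in T_j$. An index occurring in $W_n$ is either dated after $l$, in which case $e_l$ does not involve it, or it belongs to $S_j$. Hence only sensitivities already counted in $H_k$ appear, and

$$\sum_s\big(\|Y_{s,n}\|^2+\|Y_{s,n}'\varphi_n^s\|^2\big)\le Kc_k^2(H_k^2+Z_k^2).$$

Since $\sum_s(\chi_{s,n}'(z_n-v))^2=|z_n-v|^2$, (4.10) gives the same bound for $\sum_s\|\nu_{s,n}\|^2$. Apply Lemma 4.3 on $\Omega_k$ and sum over $s$ to obtain

$$E\,1_{\Omega_k}\sum_{s\in S_k}\sum_{n\in T_k}a_n(D_s\check e_n)^2\le Kc_k^2(H_k^2+Z_k^2). \tag{4.12}$$

*Step 4: closing the estimate.* Divide (4.11) and (4.12) by $c_k/N$ and add the bound of Lemma 4.4. This gives

$$\sum_{n\in T_k}\|\check e_n\|_{S_k}^2\le KNc_k(H_k^2+Z_k^2). \tag{4.13}$$

For $n\in T_j$ we have $\|W_n'z_{(j)}\|_{S_j}^2=2\|z_{(j)}\|^2$. Using (4.13) for all $j\le k$, we find

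$$H_k^2\le4Z_k^2+Kc(H_k^2+Z_k^2).$$

For small $c_0$ this implies $H_k\le3Z_k$. Substitution in (4.13) and (4.10) completes the proof. □

### 4.4 The accumulated noise

For a sequence of nonrandom matrices $G_n$, put

$$[G]_k=\max_{n\in T_k}|G_n|+\sum_{n,\,n+1\in T_k}|G_{n+1}-G_n|.$$

**Proposition 4.6.** *If $G_n$ vanishes for large $n$ and $z\in\mathbb R^N$ is nonrandom, then*

$$\Big\|\sum_{n\ge1}G_nM_n(z_n-z)\Big\|\le KN\Big(\sum_k[G]_k^2\big(\|z_{(k)}-z\|^2+c_kZ_k^2\big)\Big)^{1/2}+KN\sum_k[G]_kc_kZ_k.$$

Proof: Let $T$ be a subinterval of $T_k$, and put

$$\rho=\sum_{n\in T}M_n(z_n-z_{(k)})=\sum_{n\in T}W_n\check e_n-\sum_{n\in T}(z_n-z_{(k)}).$$

Lemma 4.2(a) and Proposition 4.5 give $\|\rho\|\le KN\sqrt{c_k}\,Z_k$.

The conditional mean $v=E(\rho\mid\mathcal F_{k-3})$ is smaller. It vanishes for $k=1$, so let $k\ge2$. For $n\in T_k$, the matrix $M_n$ has mean zero and is independent of $\mathcal F_{k-2}$. We may therefore replace $z_{(k)}$ by $z_{n_{k-1}}$ in $Ev'\rho$. Using (3.4) and changing the order of summation,

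$$\|v\|^2=Ev'\rho=-\sum_{l=n_{k-1}}^{kN}E(\alpha_le_l\varphi_l+f_l)'V_l,\qquad V_l=\sum_{n\in T,\ n>l}(\varphi_nW_n'v-Bv).$$

Lemma 4.2(c) gives $\|V_l\|+\|\varphi_l'V_l\|\le KN\|v\|$. Together with (4.9), this yields $\|v\|\le KNc_kZ_k$.

The sum $\sum_{n\in T}M_n(z_{(k)}-z)$ has conditional mean zero given $\mathcal F_{k-3}$. By Lemma 4.2(a), its norm is at most $KN\|z_{(k)}-z\|$.

Now let $X_k=\sum_{n\in T_k}G_nM_n(z_n-z)$. Summation by parts within $T_k$ gives

$$\|X_k\|\le KN[G]_k\big(\|z_{(k)}-z\|+\sqrt{c_k}Z_k\big),\qquad \|E(X_k\mid\mathcal F_{k-3})\|\le KN[G]_kc_kZ_k.$$

Since $X_k$ is $\mathcal F_k$-measurable, the vectors $X_k-E(X_k\mid\mathcal F_{k-3})$ are orthogonal within each residue class of $k$ modulo 3. Summing over $k$ proves the proposition. □

The following notation does not require (A3). Let $P=B'R^\dagger B$ be the projection onto the range of $\Gamma$, and put

$$z_*=b-B'\theta,\qquad u_n=B'(\theta_n-\theta)=z_*-z_n,$$

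$$\Xi_n=\sum_{l=1}^nPM_lz_l,\qquad \Xi_n^*=\sum_{l=1}^nPM_lz_*=B'R^\dagger\sum_{l=1}^n\xi_l.$$

Here $Bz_*=0$, $|u_n|=|\theta_n-\theta|_R$ and $|z_*|^2+|u_1|^2=J$. Moreover,

$$B'\varphi_ne_n=-\Gamma u_n+\Gamma M_nz_n. \tag{4.14}$$

For $n\ge N$,

$$\|\Xi_n^*\|^2=\sum_{|j|<N}(n-|j|)E\xi_0'R^\dagger\xi_j.$$

This is an affine function of $n$ with slope $\operatorname{tr}(R^\dagger\Sigma_0)$. By Lemma 4.2(a), its values at $N$ and $2N$ lie in $[0,KN^2J]$. Hence

$$\operatorname{tr}(R^\dagger\Sigma_0)\le KNJ,\qquad \big|\,\|\Xi_n^*\|^2-n\operatorname{tr}(R^\dagger\Sigma_0)\big|\le KN^2J\quad(n\ge N). \tag{4.15}$$

### 4.5 A stability result

In Sections 4.5 and 4.6, $K$ may depend on $\beta,\gamma,\lambda,c$. It never depends on $r$, $p$, $N$ or $n$. Put $t=n/N$ and $\Delta_n=\sum_{l\le n}u_l-\Xi_n$.

**Proposition 4.7.** *Assume (A1)–(A3), and use the gain (3.3) with $0<c\le c_0(\beta)$. For both algorithms, $\sup_kZ_k\le K\sqrt J$, and for $n\ge N$,*

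$$\|\theta_{n+1}-\theta\|_R\le K\sqrt J\,t^{-\gamma/2},\qquad \|\Delta_n\|\le KN\sqrt J\,t^{\gamma/2}.$$

Proof: Here $c_k=ck^{-\gamma}$. Put $\Phi_{kj}=\exp(-\lambda c_k(k-j)/2)$. Splitting the sum at $j=k/2$ shows that

$$\sum_{j=1}^kj^\kappa\Phi_{kj}\le Kk^{\kappa+\gamma}\quad(-2\le\kappa\le0),\qquad \Phi_{k1}\le K/k. \tag{4.16}$$

Let $N\le l\le n$, with $l\in T_j$ and $n\in T_k$. By (A3), the product of $I-a_i\Gamma$ over $l<i<n$ has norm at most $K\Phi_{kj}$ on the range of $P$. The same holds with $ia_i/(i+1)$ in place of $a_i$. Proposition 4.6 with $z=0$ gives

$$\|\Xi_l\|\le KN\sqrt j\,Z_j. \tag{4.17}$$

We claim that

$$\|u_{n+1}\|\le KZ_kk^{-\gamma/2},\qquad \|\Delta_n\|\le KNZ_kk^{\gamma/2}. \tag{4.18}$$

*Algorithm I.* By (4.14),

$$u_{n+1}=(I-a_n\Gamma)u_n+a_n\Gamma M_nz_n.$$

In the solution of this recursion, $M_lz_l$ has the coefficient $G_l=a_l\Gamma\prod_{l<i\le n}(I-a_i\Gamma)$. Since $a_l$ is monotone for $l\ge N$ and $Na_l\le1$, we have $N[G]_j\le Kc_j\Phi_{kj}$. The initial value contributes at most $K\Phi_{k1}\sqrt J$. Proposition 4.6 and (4.16) give the first part of (4.18).

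For the second part, use $\Gamma(u_l-PM_lz_l)=(u_l-u_{l+1})/a_l$. Summation by parts gives

$$\Gamma(\Delta_n-\Delta_N)=\frac{u_{N+1}}{a_N}-\frac{u_{n+1}}{a_n}+\sum_{l=N+1}^n\Big(\frac1{a_l}-\frac1{a_{l-1}}\Big)u_l.$$

The right side has norm at most $KNZ_kk^{\gamma/2}$, and $\|\Delta_N\|\le KN\sqrt J$. Since $\Delta_n$ lies in the range of $P$, (A3) gives the claim.

*Algorithm II.* Put $\bar u_n=n^{-1}\sum_{l\le n}u_l$. Equations (3.2) and (4.14) give $u_{n+1}=\bar u_n-a_n\Gamma\Delta_n$. Therefore

$$\begin{aligned}\bar u_{n+1}&=\Big(I-\frac{na_n}{n+1}\Gamma\Big)\bar u_n+\frac{a_n}{n+1}\Gamma\Xi_n,\\ \Delta_{n+1}&=(I-a_n\Gamma)\Delta_n+\bar u_n-PM_{n+1}z_{n+1}.\end{aligned}$$

The first recursion, with (4.16) and (4.17), yields $\|\bar u_n\|\le KZ_kk^{-1/2}$.

Solve the second recursion from time $N$. The initial value contributes at most $KN\sqrt J$. By (4.16), the terms $\bar u_l$ contribute at most $KNZ_kk^{\gamma-1/2}$. The coefficients of the terms $M_lz_l$ satisfy $[G]_j\le K\Phi_{kj}$, so by Proposition 4.6 these terms contribute at most $KNZ_kk^{\gamma/2}$. Since $\gamma-1/2<\gamma/2$, the bound on $\Delta_n$ follows. The bound on $u_{n+1}$ then follows from $u_{n+1}=\bar u_n-a_n\Gamma\Delta_n$.

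It remains to bound $Z_k$. As $z_{(k+3)}=z_*-u_{kN+1}$, (4.18) gives

$$\|z_{(k+3)}\|\le\sqrt J+Kk^{-\gamma/2}Z_k.$$

The coefficient of $Z_k$ is bounded, and it is at most $1/2$ beyond an index depending only on $\beta,\gamma,\lambda,c$. Since $Z_3=\sqrt J$, induction gives $\sup_kZ_k\le K\sqrt J$. Finally, $t\le k\le2t$, so (4.18) proves the proposition. □

### 4.6 Asymptotic equivalency and optimality

**Theorem 4.8.** *Assume (A1)–(A3), and use the gain (3.3) with $0<c\le c_0(\beta)$. There is a constant $K=K(\beta,\gamma,\lambda,c)$ such that, for Algorithms I and II and every $n\ge N$,*

$$\Big\|\bar\theta_n-\theta-\frac{R^\dagger}n\sum_{l=1}^n\xi_l\Big\|_R\le K\sqrt J\,\Big[\Big(\frac Nn\Big)^\gamma+\Big(\frac Nn\Big)^{1-\gamma/2}\Big]. \tag{4.19}$$

*With $\delta=\min\{\gamma-\frac12,\frac{1-\gamma}2\}$,*

$$\Big|E|\bar\theta_n-\theta|_R^2-\frac{\operatorname{tr}(R^\dagger\Sigma_0)}n\Big|\le KJ\Big(\frac Nn\Big)^{1+\delta}. \tag{4.20}$$

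Proof: The left side of (4.19) equals $\|\Delta_n+\Xi_n-\Xi_n^*\|/n$. Proposition 4.7 gives $\|z_{(j)}-z_*\|^2\le KJj^{-\gamma}$. Apply Proposition 4.6 with $z=z_*$ and $G_l=P1_{\{l\le n\}}$. For $n\in T_k$,

$$\|\Xi_n-\Xi_n^*\|\le KN\sqrt J\Big[\Big(\sum_{j\le k}j^{-\gamma}\Big)^{1/2}+\sum_{j\le k}j^{-\gamma}\Big]\le KN\sqrt J\,t^{1-\gamma}.$$

Combined with the bound on $\Delta_n$, this proves (4.19).

The right side of (4.19) is at most $K\sqrt J\,t^{-1/2-\delta}$, and (4.15) gives $\|\Xi_n^*\|/n\le K\sqrt J\,t^{-1/2}$. Hence $\|\bar\theta_n-\theta\|_R^2$ and $\|\Xi_n^*\|^2/n^2$ differ by at most $KJt^{-1-\delta}$. Another application of (4.15) proves (4.20). □

The choice $\gamma=2/3$ gives (1.3). In system identification, neither the leading constant nor the required sample size can be improved by any method.

**Corollary 4.9.** *In addition to the conditions of Theorem 4.8, suppose that $R\ge\lambda I$, $N\le Cr$ and $\theta_1=0$. Let $y_n=\varphi_n'\theta+\sigma w_n^1$, where $\sigma>0$ and $w^1$ is a Gaussian source that does not enter $\varphi_n$. For $L>0$ and $n\ge N$, both algorithms satisfy*

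$$\sup_{|\theta|\le L}E|\bar\theta_n-\theta|_R^2\le\frac{\sigma^2r}n\Big(1+K\Big(\frac rn\Big)^\delta\Big),$$

*where $K$ also depends on $C$ and $L/\sigma$. Every estimator $\hat\theta$ based on $n$ observations satisfies*

$$\sup_{|\theta|\le L}E|\hat\theta-\theta|_R^2\ge\frac{\sigma^2r}{n+\pi^2\sigma^2r/(\lambda L^2)}.$$

Proof: Here $\Sigma_0=\sigma^2R$ and $J\le\sigma^2+L^2$, so the upper bound follows from (4.20).

For the lower bound, give the coordinates of $\theta$ independent prior densities $h^{-1}\cos^2(\pi x/(2h))$ on $[-h,h]$, with $h=L/\sqrt r$. The Fisher information of the prior is $\pi^2rL^{-2}I$, and that of the observations is $nR/\sigma^2$. The van Trees inequality [20] bounds the Bayes error matrix below by the inverse of their sum. Multiply by $R$, take the trace, and use $R\ge\lambda I$. □

Thus, in the setting of the corollary, both filters are asymptotically minimax whenever $n/r\to\infty$, however slowly. If $n/r$ stays bounded, the worst-case error of every estimator stays away from zero.

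## 5 Further discussions

### 5.1 Arbitrary eigenvalue spread

Oversampling a smooth input makes $R$ nearly singular, and (A3) then fails to hold uniformly. With a constant gain and a waiting period, the spread enters the error only through the transient of the noise-free recursion.

**Theorem 5.1.** *Assume only (A1) and (A2), and let $N\le\ell_0\le n/2$. Run Algorithm I with $a_l=0$ for $l<N$ and $a_l=a$ for $N\le l\le n$, where $0<a\le c_0(\beta)(Nn)^{-1/2}$. Put*

$$\tilde\theta=\frac1{n-\ell_0}\sum_{l=\ell_0+1}^n\theta_l,\qquad \tau=|(I-aR)^{\ell_0-N}(\theta_1-\theta)|_R.$$

*Then, with $K$ depending only on $\beta$,*

$$\|\tilde\theta-\theta\|_R\le\Big(\frac{\operatorname{tr}(R^\dagger\Sigma_0)}n\Big)^{1/2}+K\tau+K\sqrt J\Big(Na+\frac{\sqrt{N\ell_0}}n\Big). \tag{5.1}$$

Proof: Continue the gain beyond $n$ by $\min\{a,c_0(Nl)^{-1/2}\}$, so that (G) holds. Put $\mu=Na$, $t=n/N$, $k=\lceil t\rceil$ and $\ell=n-\ell_0$. With $A_j=a\Gamma(I-a\Gamma)^j$,

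$$u_l=(I-a\Gamma)^{l-N}u_1+\sum_{i=N}^{l-1}A_{l-1-i}M_iz_i\qquad(N\le l\le n). \tag{5.2}$$

We have $|A_j|\le\min\{a,1/(j+1)\}$ and $|A_{j+1}-A_j|\le a|A_j|$. On the block lying $d$ blocks before that of $l-1$, the coefficients in (5.2) therefore satisfy $N[G]\le K\min\{\mu,1/(d+1)\}$. The squares of these bounds sum to at most $K\mu$. By the Cauchy–Schwarz inequality, the bounds themselves sum over $d\le k$ to at most $K\sqrt{\mu t}$.

Since $\mu\sqrt t\le c_0$, Proposition 4.6 bounds the norm of the sum in (5.2) by $K\sqrt\mu\,Z_k$. It follows that $Z_k\le\sqrt J+K\sqrt\mu\,Z_k$, and so $Z_k\le2\sqrt J$ for small $c_0$. Thus $\|u_l\|\le K\sqrt J$ for all $l\le n$, and

$$\|u_l\|\le\tau+K\sqrt{\mu J}\qquad(\ell_0\le l\le n).$$

Average (5.2) over $\ell_0<l\le n$. The first term contributes at most $\tau$. The second becomes $\ell^{-1}\sum_{i=N}^{n-1}G_iM_iz_i$, where

$$G_i=(I-a\Gamma)^{\max(\ell_0-i,0)}-(I-a\Gamma)^{n-i},\qquad [G]_j\le K.$$

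By Proposition 4.6, replacing $z_i$ with $z_*$ changes this term by at most

$$\frac Kt\Big[\big(J\ell_0/N+t\tau^2+t\mu J\big)^{1/2}+t\mu\sqrt J\Big].$$

This is covered by the last two terms of (5.1), because $\sqrt{\mu/t}\le\mu+1/t$ and $1/t\le\sqrt{N\ell_0}/n$.

What remains is $\ell^{-1}\sum_{j=0}^{n-N-1}A_j\Theta_j$, where $\Theta_j$ is a sum of $\min\{\ell,n-N-j\}$ consecutive terms $PM_iz_*$. At most $N$ of these sums have fewer than $N$ terms. By Lemma 4.2(a), they contribute at most $K\mu\sqrt J$.

For the other sums, work in an eigenbasis of $\Gamma$. In each coordinate, the coefficients $A_j$ are nonnegative and sum to at most 1. Also, the variance of a sum of $m\ge N$ consecutive terms is affine in $m$ with nonnegative slope, so it is largest at $m=\ell$. Minkowski's inequality in each coordinate bounds the total contribution by $\|\Xi_\ell^*\|/\ell$. By (4.15),

$$\frac{\|\Xi_\ell^*\|}\ell\le\Big(\frac{\operatorname{tr}(R^\dagger\Sigma_0)}n\Big)^{1/2}+K\sqrt J\,\frac{\sqrt{N\ell_0}}n.$$

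This completes the proof. □

If $Na=o(\sqrt{N/n})$ and $\ell_0=o(n)$, the last term of (5.1) is $o(\sqrt{JN/n})$ for every $R$. The size of $\tau$ still depends on how much of the initial error lies in weakly excited directions.

### 5.2 Infinite impulse responses

The expansion (4.19) survives small perturbations of the signals.

**Proposition 5.2.** *Assume the conditions of Theorem 4.8, with $R\ge\lambda I$ and $\theta_1=0$. Let $(\hat\varphi_l,\hat y_l)$ be stationary and consist of linear combinations, possibly infinite, of the same source variables. Suppose that*

$$\|\hat\varphi_l-\varphi_l\|\le\eta,\qquad \|\hat y_l-y_l\|\le\eta\sqrt J,\qquad \eta\le\min\{\lambda/6,1/n\}.$$

*Run either algorithm on the hatted signals with the gain (3.3). Then (4.19) holds for the corresponding hatted quantities, with $Kn^K\eta\sqrt J$ added to its right side.*

Proof: The difference $\hat\theta_l-\theta_l$ satisfies (4.4) with

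$$\psi_l=\hat\varphi_l,\qquad \zeta_l=\alpha_l\big(\hat\varphi_l(\hat y_l-\hat\varphi_l'\theta_l)-\varphi_le_l\big).$$

Since $\max(1,a_l|\hat\varphi_l|^2)\le\Lambda_l(1+|\hat\varphi_l-\varphi_l|)^2$, (4.5) holds with $\Pi$ replaced by

$$\hat\Pi=\Pi\exp\Big(2\sum_{l\le n}|\hat\varphi_l-\varphi_l|\Big).$$

The sources are independent and sub-Gaussian. Hence $|\hat\varphi_l-\varphi_l|$ and $|\hat y_l-y_l|$ have sub-Gaussian norms at most $K\eta$ and $K\eta\sqrt J$, respectively. As $n\eta\le1$, we get $E\hat\Pi^4\le K$. By (4.6) and Hölder's inequality, $(E|\zeta_l|^4)^{1/4}\le Kn^K\eta\sqrt J$. Therefore $\|\hat\theta_l-\theta_l\|\le Kn^K\eta\sqrt J$ for $l\le n$.

Next, $|\hat R-R|\le3\eta$ and $|\hat q-q|\le3\eta\sqrt J$. It follows that $\hat R\ge\lambda I/2$ and

$$|\hat R^{-1}-R^{-1}|\le K\eta,\qquad |\hat\theta-\theta|\le K\eta\sqrt J,\qquad \|\hat\xi_l-\xi_l\|\le K\eta\sqrt{NJ}.$$

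Also $\|\xi_l\|\le K\sqrt{NJ}$, and the norms $|\cdot|_{\hat R}$ and $|\cdot|_R$ are equivalent. The assertion follows from (4.19) and the triangle inequality. □

For geometrically decaying impulse responses, such as those of ARMA signals, truncation at a lag of order $\log n$ makes the added term negligible. On a delay line one then takes $N$ of order $r+\log n$, so the gain depends mildly on the horizon.

### 5.3 High sampling rates

Suppose that the number of sources is fixed, and that the span of the filter and the memory of the signals are fixed in physical time. Then $n/N$ is essentially proportional to the duration of the experiment and does not change with the sampling rate. The error bounds of Theorem 4.8 hold uniformly over all rates at which (A1)–(A3) hold with the same $\beta$ and $\lambda$. Theorem 5.1 applies when (A3) is lost. In this sense the averaged filters keep working at high rates, as [1] asked. We make no claim about convergence to the continuous time algorithms written down there.

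The distributional assumptions here are stronger than the moment conditions of [1], and we have not treated unbounded non-Gaussian sources. No attempt was made to optimize $c_0$ or the exponent $\delta$. Finally, when the residual is colored, optimality refers to the least squares benchmark of [1]. Optimality among all estimators is asserted only in Corollary 4.9.

## References

[1] G. Yin, Adaptive filtering with averaging, in *Adaptive Control, Filtering, and Signal Processing*, IMA Vol. Math. Appl. 74, Springer, New York, 1995.

[2] D. Ruppert, Efficient estimations from a slowly convergent Robbins-Monro process, Technical Report 781, Cornell Univ., 1988.

[3] B. Polyak and A. Juditsky, Acceleration of stochastic approximation by averaging, *SIAM J. Control Optim.* **30** (1992), 838-855.

[4] J.A. Bather, Stochastic approximation: A generalization of the Robbins-Monro procedure, in *Proc. Fourth Prague Symp. Asymptotic Statist.*, 1989, 13-27.

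[5] R. Schwabe, On Bather's stochastic approximation algorithm, *Kybernetika* **30** (1994), 301-306.

[6] H.J. Kushner and J. Yang, Stochastic approximation with averaging of the iterates: optimal asymptotic rate of convergence for general processes, *SIAM J. Control Optim.* **31** (1993), 1045-1062.

[7] F. Bach and E. Moulines, Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n), arXiv:1306.2119, 2013.

[8] A. Défossez and F. Bach, Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions, in *Proc. AISTATS*, 2015.

[9] W. Mou, A. Pananjady, M.J. Wainwright and P.L. Bartlett, Optimal and instance-dependent guarantees for Markovian linear stochastic approximation, arXiv:2112.12770, 2021.

[10] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli and X. Wu, Least squares regression with Markovian data: fundamental limits and algorithms, arXiv:2006.08916, 2020.

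[11] S. Oymak and N. Ozay, Non-asymptotic identification of LTI systems from a single trajectory, in *Proc. American Control Conf.*, 2019.

[12] O.K. Yüksel, M. Even and N. Flammarion, Long-context linear system identification, arXiv:2410.05690, 2024.

[13] P. Jain, S.S. Kowshik, D. Nagaraj and P. Netrapalli, Streaming linear system identification with reverse experience replay, arXiv:2103.05896, 2021.

[14] H.J. Butterweck, Traveling-wave model of long LMS filters, in *Least-Mean-Square Adaptive Filters*, S. Haykin and B. Widrow Eds., Wiley, 2003, 35-78.

[15] M. Rupp, Asymptotic equivalent analysis of the LMS algorithm under linearly filtered processes, *EURASIP J. Adv. Signal Process.* (2016), Article 18.

[16] M. Meckes, On the spectral norm of a random Toeplitz matrix, *Electron. Commun. Probab.* **12** (2007), 315-325.

[17] B. Hassibi, A.H. Sayed and T. Kailath, $H^\infty$ optimality of the LMS algorithm, *IEEE Trans. Signal Process.* **44** (1996), 267-280.

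[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.

[19] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, Berlin, 2006.

[20] H.L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*, Wiley, New York, 1968.
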